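\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\def\E{\mathbb{E}}
\def\Prob{\mathbb{P}}
\def\cR{\mathcal{R}}
\def\cN{\mathcal{N}}
\def\Poi{\mathrm{Poi}}

\begin{document}
\title{Instance-Optimal Support Estimation\\ Without Knowledge of the Minimum Mass}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The regularized weighted Chebyshev estimator of Chien and Milenkovic must be given a lower bound $1/k$ on the nonzero probabilities, and its guarantee concerns only the worst distribution obeying that bound. We remove both restrictions. Our estimator is a ridge-regularized Hankel form, computed from $n$ samples by solving one linear system of polylogarithmic size. At \emph{every} finitely supported distribution, its mean squared error is at most $(\log n)^{O(1)}(1+\cR)$. Here $\cR$ is the minimax risk of an oracle that knows the probabilities up to relabeling, deletions and factors $1+1/\log n$. Thus one estimator is nearly minimax for all $k$ at once. For $k/\log k\ll n\ll k\log k$, its normalized worst-case risk is at most $\exp(-(4-o(1))\sqrt{n\log k/k})$, which is below the guarantees of Chien--Milenkovic and Wu--Yang for known $k$. We also show that no linear estimator can adapt to $k$ in this way, and we answer a question of Chien and Milenkovic on localizing their objective.
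\end{abstract}

\section{Introduction}
A sample cannot rule out the presence of many extremely rare symbols. The theory of support estimation therefore assumes that every nonzero probability is at least $1/k$, and builds $k$ into the estimator. In applications $k$ is seldom available. In the microbiome study of Chien and Milenkovic~\cite{CM}, for example, it is simply set equal to the sample size. Even a correct value of $k$ tunes the estimator to the hardest distribution of a large class, which may bear little resemblance to the one being sampled. We show that a single estimator can do nearly as well as one tuned to the sampled distribution itself.

\subsection{Prior Work}
Valiant and Valiant~\cite{VV} showed that order $k/\log k$ samples suffice for constant accuracy. Wu and Yang~\cite{WY} used Chebyshev polynomials to find the exponent of the minimax risk up to a constant factor. Chien and Milenkovic~\cite{CM}, whose results we improve, retained the Poisson weight in the approximation problem and added the variance as a penalty. They proved that the resulting regularized weighted Chebyshev (RWC) estimator has a risk bound at least as good as that of~\cite{WY}, and that its semi-infinite program can be localized and discretized. Both estimators are linear in the fingerprint and depend on $k$. Polyanskiy and Wu~\cite{PW} explained through convex duality why linear estimators perform well on a known convex class. Hao and Orlitsky~\cite{HO} obtained per-distribution guarantees for a prescribed accuracy. Their benchmark is the counting estimator on a larger sample, whereas ours is the best of all estimators. For the related problem of predicting new species over a finite horizon, a tuning-free estimator with nearly optimal worst-case risk appears in~\cite{HMQ}.

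An older line of work estimates lower bounds on the support and needs no $k$. It includes the moment bounds of Harris~\cite{Harris}, the linear programs of Efron and Thisted~\cite{ET} and Chao's estimator~\cite{Chao}, whose worst-case risk is studied in~\cite{RCTS}. Closest to our construction are the Hankel matrix bounds of Mao and Lindsay~\cite{ML}, who proved asymptotic normality for each fixed order; see also~\cite{DS}. Our estimator is their formula with a growing order and a data-dependent ridge. Ferreira Pinto and Harms~\cite{FH} and Wang~\cite{Wang} gave lower estimates with guarantees in terms of the effective support size. Wang's estimator, like ours, is a maximum of downward-corrected linear estimators. We are not aware of an earlier support estimator shown to be locally minimax, up to logarithms, at every distribution.

\subsection{Our contributions}
The main result, Theorem~\ref{thm:main}, replaces the worst-case guarantee of~\cite{CM} by a guarantee for each distribution, with no knowledge of $k$. Theorem~\ref{thm:explicit} shows that the worst-case bound improves as well. It also covers the loss normalized by the true support, which was studied experimentally in~\cite{CM}. The analysis has three ingredients.\\
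\emph{Using squares as bias polynomials:} Their bias has a known sign, so the data can select the best one. This turns the semi-infinite program into a ridge regression and eliminates the grid.\\
\emph{Using a local weighted Chebyshev problem:} Following the duality principle of~\cite{WY,PW}, we convert its value into a lower bound on the risk in a small neighborhood of the distribution.\\
\emph{Using approximate square roots:} H\"ormander's $\bar\partial$-estimate shows that the restriction to squares costs only logarithmic factors, wherever the probabilities lie.

Section~\ref{sec:form} defines the risks and the estimator. Section~\ref{sec:analysis} presents the analysis, together with two results on linear estimators. Section~\ref{sec:examples} gives examples and limitations. The longer proofs are in the appendices.

\section{Problem formulation and a regularized Hankel estimator}\label{sec:form}
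We observe $n$ i.i.d.\ samples from a distribution $P=(p_1,p_2,\ldots)$ with finite support size $S=S(P)$. Sums over symbols $i$ run over the support. Let $N_i$ be the count of symbol $i$, and let $h_m=\sum_i\mathbf 1_{\{N_i=m\}}$. The \emph{fingerprint} $(h_m)_{m\ge1}$ and the counting estimator $\hat S_c=\sum_{m\ge1}h_m$ are observed, while $h_0=S-\hat S_c$ is not. An estimator is \emph{linear} if it equals $\sum_{m\ge 1}g_mh_m$ with deterministic $g_m$. Under \emph{Poisson sampling} the counts are instead independent, with $N_i\sim\Poi(np_i)$.

Let $D_k$ be the class of distributions whose nonzero masses are at least $1/k$, and let
\[
R^*(k,n)=\inf_T\sup_{P\in D_k}\E\Big(\frac{T-S}{k}\Big)^2 .
\]
The following bounds are quoted for comparison.

\begin{theorem}[\cite{WY}, Propositions 1 and 3 of the arXiv version]\label{thm:wy}
If $k\to\infty$ and $k/\log k\ll n\ll k\log k$, then
\[
\exp\Big(-(2\sqrt2e+o(1))\sqrt{\tfrac{n\log k}{k}}\Big)\le R^*(k,n)\le
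\exp\Big(-(3.158+o(1))\sqrt{\tfrac{n\log k}{k}}\Big).
\]
\end{theorem}
The guarantee for the RWC estimator~\cite[Proposition III.1]{CM} is obtained by comparison with this upper bound.

\begin{remark}
Theorem 1 of~\cite{WY}, repeated in~\cite{CM}, displays the halved constants $\sqrt2e\approx3.844$ and $1.579$. These are the constants that the cited propositions give for $\sqrt{R^*}$. The constant $4$ obtained below should be compared with $3.158$, and it is consistent with the lower bound constant $2\sqrt2e\approx7.69$.
\end{remark}

Fix a resolution parameter $\ell\ge\log n$; the default is $\ell=\log n$. Let $\cN(P)$ be the set of probability distributions $P'$ that, after a relabeling of the alphabet, satisfy
\[
p_i'\in\{0\}\cup\big[p_i,(1+1/\ell)p_i\big]\quad\text{for every symbol of the alphabet}.
\]
The \emph{local minimax risk} at $P$ is
\[
\cR(P)=\inf_T\sup_{P'\in\cN(P)}\E_{P'}\big(T-S(P')\big)^2 .
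\]
The estimator $T$ in this infimum may depend on $P$. Benchmarks of this type are familiar from other problems, see~\cite{CL}. If $P\in D_k$, then $\cN(P)\subset D_k$, so
\begin{equation}\label{eq:localglobal}
\cR(P)\le k^2R^*(k,n).
\end{equation}
Unlike the classes $D_k$, the neighborhoods $\cN(P)$ do not form a nested scale of the kind used in Lepski's method of adaptation~\cite{Lepski}.

We now define the estimator. Put $L=\lceil\ell^6\rceil$ and, with indices $1\le j,j'\le L$,
\[
\mathbf v_j=j!\,h_j,\qquad \mathbf H_{jj'}=(j+j')!\,h_{j+j'},\qquad
\mathbf M=L^2\,\mathrm{Diag}\Big((2j)!\sqrt{1+h_{2j}}\Big).
\]
The \emph{regularized Hankel estimator} is
\begin{equation}\label{eq:est}
\hat S=\begin{cases}\hat S_c+\mathbf v^T(\mathbf H+2\mathbf M)^{-1}\mathbf v,&\text{if }\mathbf H+\mathbf M\succeq0,\\ \hat S_c,&\text{otherwise.}\end{cases}
\end{equation}
Without $\mathbf M$ this is the formula of~\cite{ML}, which for $L=1$ is Chao's $\hat S_c+h_1^2/(2h_2)$. In the first case of~\eqref{eq:est}, the correction is at most $\mathbf v^T\mathbf M^{-1}\mathbf v\le\sum_{j\ge1}h_j^2$. Hence we always have
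\begin{equation}\label{eq:crude}
0\le\hat S\le2\hat S_c^2 .
\end{equation}

Throughout, $n\ge n_0$ for a sufficiently large absolute constant $n_0$. The letter $C$ denotes absolute constants that may change from line to line.

\section{Estimator analysis}\label{sec:analysis}
\begin{theorem}[Instance optimality]\label{thm:main}
There is an absolute constant $C_0$ such that, for all $n\ge n_0$, all $\ell\ge\log n$ and every finitely supported $P$,
\[
\E_P(\hat S-S)^2\le \ell^{C_0}\big(1+\cR(P)\big).
\]
In particular, for $\ell=\log n$ and simultaneously for all $k\ge1$,
\begin{equation}\label{eq:adaptive}
\sup_{P\in D_k}\E\Big(\frac{\hat S-S}{k}\Big)^2\le(\log n)^{C_0}\big(R^*(k,n)+k^{-2}\big).
\end{equation}
\end{theorem}
By~\eqref{eq:adaptive}, the worst-case risk of $\hat S$ is $R^*(k,n)^{1+o(1)}$ whenever $R^*\ge k^{-2}$ and $\log(1/R^*)\gg\log\log n$. In this range, not knowing $k$ costs nothing in the leading constant of the exponent.

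The starting point is an oracle inequality. Write
\[
\lambda_i=np_i,\quad \pi_m(z)=\frac{e^{-z}z^m}{m!},\quad \phi_m=\sum_i\pi_m(\lambda_i),\quad \sigma_m=\sqrt{1+\phi_m},\quad W_m=m!\,\sigma_m .
\]
Both $m!$ and $m!(1+\phi_m)$ are moment sequences of positive measures on $(0,\infty)$, so they are log-convex. Their product is $W_m^2$, and therefore \emph{$(W_m)$ is log-convex}. For a real polynomial $q(z)=\sum_{j=0}^Lb_jz^j$, set
\[
\|q\|^2=\sum_{j=0}^LW_{2j}b_j^2,\qquad B(q)=\sum_ie^{-\lambda_i}q(\lambda_i)^2+L^3\|q\|^2 .
\]
Call such a polynomial \emph{admissible} if $q(0)=1$. In that case $\|q\|^2\ge W_0\ge1$.

\begin{lemma}\label{lem:oracle}
If $S\le2n^3$, then $\E(\hat S-S)^2\le B(q)^2$ for every admissible $q$. The same holds under Poisson sampling.
\end{lemma}
\begin{proof}
Let $\mathcal E$ be the event that $|h_m-\phi_m|\le\ell^2\sigma_m$ for all $0\le m\le2L$. Under Poisson sampling, $h_m$ is a sum of independent indicators and has mean $\phi_m$. Bernstein's inequality gives $\Prob(\mathcal E^c)\le2(2L+1)e^{-\ell^2}$. The fixed-size model arises by conditioning on $\sum_iN_i=n$, an event of probability at least $1/(e\sqrt n)$. So $\Prob(\mathcal E^c)\le e^{-\ell^2/2}$ in both models. By~\eqref{eq:crude}, $\mathcal E^c$ adds at most $8n^6e^{-\ell^2/4}\le1$ to the root mean squared error.

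Suppose that $\mathcal E$ holds. Then $|\sqrt{1+h_m}-\sigma_m|\le\ell^2$, and both numbers are at least $1$, so they agree within a factor $2\ell^2$. Thus
\begin{equation}\label{eq:M}
\ell^2(L+1)W_{2j}\le\mathbf M_{jj}\le2\ell^2L^2W_{2j}.
\end{equation}
Log-convexity gives $W_{j+j'}\le\sqrt{W_{2j}W_{2j'}}$. By the Cauchy--Schwarz inequality, for arbitrary real $b_0,\ldots,b_L$,
\begin{equation}\label{eq:noise}
\Big|\sum_{j,j'=0}^L(j+j')!\,h_{j+j'}b_jb_{j'}-\sum_ie^{-\lambda_i}q(\lambda_i)^2\Big|
\le\ell^2\sum_{j,j'=0}^LW_{j+j'}|b_jb_{j'}|\le\ell^2(L+1)\|q\|^2 .
\end{equation}
Taking $b_0=0$ and using~\eqref{eq:M} shows that $\mathbf H+\mathbf M\succeq0$. Now take $b_0=1$ and $\mathbf b=(b_1,\ldots,b_L)^T$, and let
\[
J(\mathbf b)=h_0+2\mathbf v^T\mathbf b+\mathbf b^T(\mathbf H+2\mathbf M)\mathbf b .
\]
Completing the square gives $\min J=S-\hat S$. By~\eqref{eq:M} and~\eqref{eq:noise}, every $\mathbf b$ satisfies
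\[
-\ell^2(L+1)W_0\le J(\mathbf b)\le\sum_ie^{-\lambda_i}q(\lambda_i)^2+5\ell^2L^2\|q\|^2 .
\]
Hence $|S-\hat S|\le B(q)-1$ on $\mathcal E$, for every admissible $q$.
\end{proof}

\subsection{An explicit risk bound}
The polynomial in Lemma~\ref{lem:oracle} may depend on $k$ and $S$, although the estimator does not. A suitable choice, given in Appendix~\ref{app:explicit}, yields the next theorem.

\begin{theorem}\label{thm:explicit}
Let $\ell=\log n$, $P\in D_k$ and $S\le s\le n^3$. If $X=\log s-4n/k-60\log\log n$ is positive, then in either sampling model
\[
\E\Big(\frac{\hat S-S}{s}\Big)^2\le17\exp\Big(-4\sqrt{nX/k}\Big).
\]
In particular, taking $s=k$, for $k/\log k\ll n\ll k\log k$ we have
\begin{equation}\label{eq:four}
\sup_{P\in D_k}\E\Big(\frac{\hat S-S}{k}\Big)^2\le\exp\Big(-(4-o(1))\sqrt{\tfrac{n\log k}{k}}\Big).
\end{equation}
\end{theorem}
The choice $s=S$ bounds the relative error.

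\subsection{Comparison with the local minimax risk}
Let $S_0$ be the number of symbols with $0<p_i\le n^{-3}$. Call a symbol \emph{tiny} if $\lambda_i\le n^{-4}$; there are at most $S_0$ tiny symbols. Put $\beta_t=n^{-4}(1+1/L)^t$. For $t\ge1$, let \emph{bin} $t$ consist of the $s_t$ symbols with $\beta_{t-1}<\lambda_i\le\beta_t$. At most $L^2$ bins are nonempty. A bin is \emph{rich} if $s_t\ge L^4$ and \emph{poor} otherwise, so the poor bins hold at most $L^6$ symbols in total. A rich bin is \emph{active} if $\beta_t\le\Lambda$, where $\Lambda=30\ell^5$.

With $I_t=[\beta_t,(1+\ell^{-2})\beta_t]$, define
\begin{equation}\label{eq:omega}
\omega=\min_{\mathbf u\in\mathbb R^{2L}}\Big\{\sum_{t\text{ active}}s_t\max_{I_t}|f_{\mathbf u}|+\sum_{m=1}^{2L}\sigma_m|u_m|\Big\},\qquad f_{\mathbf u}=\pi_0+\sum_{m=1}^{2L}u_m\pi_m .
\end{equation}
This is a regularized weighted Chebyshev problem in the spirit of~\cite{CM}, as posed by someone who knows $P$. The choice $\mathbf u=0$ shows that $\omega\le S$. The next two propositions place $\omega$ between the error of $\hat S$ and the local minimax error. They are proved in Appendices~\ref{app:lower} and~\ref{app:upper}.

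\begin{proposition}\label{prop:lower}
Every $P$ satisfies $S_0\le C\ell\sqrt{1+\cR(P)}$. If $S\le2n^3$, then also $\omega+\sigma_0\le CL^5\sqrt{1+\cR(P)}$.
\end{proposition}

\begin{proposition}\label{prop:upper}
If $S\le2n^3$, there is an admissible $q$ with $B(q)\le C\ell L^9(\omega+\sigma_0+S_0)$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
At most $n^3$ symbols have mass above $n^{-3}$. So if $S>2n^3$, then $S\le2S_0$. In this case $0\le\hat S\le2n^2\le S$ by~\eqref{eq:crude}, whence $|\hat S-S|\le2S_0$ and Proposition~\ref{prop:lower} suffices. If $S\le2n^3$, Lemma~\ref{lem:oracle} and the two propositions give
\[
\E(\hat S-S)^2\le C\ell^2L^{28}\big(1+\cR(P)\big).
\]
Finally,~\eqref{eq:adaptive} follows from~\eqref{eq:localglobal}.
\end{proof}

\subsection{Linear estimators}
One might hope to dispense with $k$ by choosing better coefficients in the RWC estimator. The following theorem, proved in Appendix~\ref{app:linear}, rules this out for every degree.

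\begin{theorem}\label{thm:linear}
Fix $\rho\ge1$ and $c>0$, and consider Poisson sampling. Suppose that for all large $n$ there is a linear estimator $T$ such that
\[
\sup_{P\in D_k}\E\Big(\frac{T-S}{k}\Big)^2\le\exp\Big(-c\sqrt{\tfrac{n\log k}{k}}\Big)\quad\text{for all }k\in[n/\rho^2,n].
\]
Then
\[
c\le c(\rho)=\frac{2\pi}{\operatorname{arccosh}\rho+\rho\arcsin(1/\rho)} .
\]
\end{theorem}
We have $c(1)=4$, $c(10)<1.573$, and $c(\rho)\to0$ as $\rho\to\infty$. So if $k$ is uncertain by a factor of $100$, no linear estimator retains even the constant $1.579$. By~\eqref{eq:four}, $\hat S$ attains every $c<4$ for every $\rho$.

When $k$ is known, one may still wish to solve the RWC program. For degree $d\ge1$, its objective is
\[
g(\mathbf a,\lambda)=F_1(\lambda)+F_2(\lambda)^2,\qquad F_1(\lambda)=\frac{e^{-\lambda}}k\sum_{j=0}^dj!\,a_j^2\lambda^j,\quad F_2(\lambda)=e^{-\lambda}\sum_{j=0}^da_j\lambda^j .
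\]
Theorem III.2 of~\cite{CM} confines the maximum to $[n/k,6.5d]$ when $d=\lfloor0.558\log k\rfloor$ and $n/k\le6.5d$. Remark III.1 there asks whether Mhaskar--Rakhmanov--Saff localization extends to this regularized sum. It does, with no relation needed between $d$ and $k$, and the interval is shorter whenever $n/k<4.5d$.

\begin{theorem}\label{thm:interval}
For all $k>0$, $d\ge1$ and $\mathbf a\in\mathbb R^{d+1}$, the supremum of $g(\mathbf a,\lambda)$ over $\lambda\ge n/k$ is attained in $[n/k,\,n/k+2d]$.
\end{theorem}
\begin{proof}
For a polynomial $p$ of degree at most $2d$, the supremum of $|p(x)|e^{-x^2}$ on $\mathbb R$ is attained at a point with $x^2\le2d$~\cite[Theorem 6.2]{Lub}. Fix $\lambda_0\ge n/k$, and put $y=F_2(\lambda_0)$ and $F=F_1+2yF_2$. The substitution $\lambda=n/k+x^2$ yields $\lambda_1\in[n/k,n/k+2d]$ with $|F(\lambda_1)|\ge F(\lambda_0)$. Since $F_1\ge0$,
\[
g(\mathbf a,\lambda_0)+y^2=F(\lambda_0)\le F_1(\lambda_1)+2|yF_2(\lambda_1)|\le g(\mathbf a,\lambda_1)+y^2 .\qedhere
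\]
\end{proof}

\section{Examples and limitations}\label{sec:examples}
Take $\ell=\log n$ and $n\asymp k$. The worst-case guarantees of~\cite{CM,WY} then bound the mean squared error by $k^{2-o(1)}$.

Suppose first that the nonzero masses of $P$ take a bounded number of values $x_1/n,\ldots,x_r/n$, all of order $1/n$. The uniform distribution is one example. The polynomial $q(z)=\prod_j(1-z/x_j)$ vanishes at every $\lambda_i$ and has $\|q\|^2=O(\sqrt S)$. Lemma~\ref{lem:oracle} gives a mean squared error of at most $k^{1+o(1)}$.

Next, let $P$ be a Zipf law $p_i\propto i^{-\alpha}$ with fixed $\alpha>1$, truncated so that its least mass is $1/k$. Then $S\asymp k^{1/\alpha}$, and the worst-case guarantees exceed $S^2$. Theorem~\ref{thm:explicit} bounds the \emph{relative} mean squared error by $\exp(-(4-o(1))\sqrt{n\log k/(\alpha k)})$.

These results are theoretical, and we report no simulations. The proof gives $C_0=171$, and we have not optimized $C_0$, $n_0$, the order $L$ or the ridge. Practical use would require a much smaller order and ridge. We do not know whether the logarithmic factor in Theorem~\ref{thm:main} can be replaced by a constant.

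\begin{thebibliography}{99}
\bibitem{CM} I.~Chien and O.~Milenkovic, ``Regularized weighted Chebyshev approximations for support estimation,'' arXiv:1901.07506, 2019.
\bibitem{VV} G.~Valiant and P.~Valiant, ``Estimating the unseen: an $n/\log(n)$-sample estimator for entropy and support size, shown optimal via new CLTs,'' in \emph{Proc.\ STOC}, 2011.
\bibitem{WY} Y.~Wu and P.~Yang, ``Chebyshev polynomials, moment matching, and optimal estimation of the unseen,'' \emph{Ann.\ Statist.}, vol.~47, pp.~857--883, 2019; arXiv:1504.01227.
\bibitem{PW} Y.~Polyanskiy and Y.~Wu, ``Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens,'' arXiv:1902.05616, 2019.
\bibitem{HO} Y.~Hao and A.~Orlitsky, ``Data amplification: instance-optimal property estimation,'' arXiv:1903.01432, 2019.
\bibitem{HMQ} Y.~Han, U.~Mart\'inez Le\'on, and J.~Qian, ``Local statistical adaptation of the nonparametric maximum likelihood estimator in mixture models,'' arXiv:2612.29396, 2026.
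\bibitem{Harris} B.~Harris, ``Determining bounds on integrals with applications to cataloging problems,'' \emph{Ann.\ Math.\ Statist.}, vol.~30, pp.~521--548, 1959.
\bibitem{ET} B.~Efron and R.~Thisted, ``Estimating the number of unseen species: How many words did Shakespeare know?'' \emph{Biometrika}, vol.~63, pp.~435--447, 1976.
\bibitem{Chao} A.~Chao, ``Nonparametric estimation of the number of classes in a population,'' \emph{Scand.\ J.\ Statist.}, vol.~11, pp.~265--270, 1984.
\bibitem{RCTS} N.~Rajaraman, P.~Chandra, A.~Thangaraj, and A.~T.~Suresh, ``Convergence of Chao unseen species estimator,'' arXiv:2001.04130, 2020.
\bibitem{ML} C.~X.~Mao and B.~G.~Lindsay, ``Estimating the number of classes,'' \emph{Ann.\ Statist.}, vol.~35, pp.~917--930, 2007.
\bibitem{DS} T.~Daley and A.~D.~Smith, ``Better lower bounds for missing species: improved non-parametric moment-based estimation for large experiments,'' arXiv:1605.03294, 2016.
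\bibitem{FH} R.~Ferreira Pinto Jr.\ and N.~Harms, ``Testing support size more efficiently than learning histograms,'' in \emph{Proc.\ STOC}, 2025.
\bibitem{Wang} Q.~Wang, ``Optimal support size testing,'' arXiv:2610.18723, 2026.
\bibitem{CL} T.~T.~Cai and M.~G.~Low, ``A framework for estimation of convex functions,'' \emph{Statist.\ Sinica}, vol.~25, pp.~423--456, 2015.
\bibitem{Lepski} O.~V.~Lepski, ``On a problem of adaptive estimation in Gaussian white noise,'' \emph{Theory Probab.\ Appl.}, vol.~35, pp.~454--466, 1991.
\bibitem{Lub} D.~S.~Lubinsky, ``A survey of weighted polynomial approximation with exponential weights,'' \emph{Surv.\ Approx.\ Theory}, vol.~3, pp.~1--105, 2007.
\bibitem{BH} A.~D.~Barbour and P.~Hall, ``On the rate of Poisson convergence,'' \emph{Math.\ Proc.\ Cambridge Philos.\ Soc.}, vol.~95, pp.~473--480, 1984.
\bibitem{Hor} L.~H\"ormander, \emph{An Introduction to Complex Analysis in Several Variables}, 3rd ed. North-Holland, 1990.
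\bibitem{Bom} E.~Bombieri, ``Algebraic values of meromorphic maps,'' \emph{Invent.\ Math.}, vol.~10, pp.~267--287, 1970.
\end{thebibliography}

\appendices
\section{Proof of Theorem~\ref{thm:explicit}}\label{app:explicit}
Put $a=n/k$ and $\theta=1-1/\ell$. We use a weighted form of the classical entire analogue of the Chebyshev polynomials,
\[
G(z)=e^{\theta z/2}\cos\sqrt{X(z-a)}=\sum_{j\ge0}\gamma_jz^j .
\]
It satisfies $G(0)=\cosh\sqrt{aX}$, and $e^{-\lambda}G(\lambda)^2\le1$ for $\lambda\ge a$. For $y=|\Im\sqrt{z-a}|$ we have
\[
2y^2=|z-a|-\Re(z-a)\le|z|-\Re z+2a,\qquad 2\sqrt X\,y\le\frac X{2\theta}+2\theta y^2 .
\]
Consequently,
\[
|G(z)|^2\le e^{\theta\Re z+2\sqrt Xy}\le Ee^{\theta|z|},\qquad E=e^{X/(2\theta)+2a}\le e^2\sqrt s\,\ell^{-30},
\]
where the last step uses $X\le3\ell$. Cauchy's estimate on $|z|=2j/\theta$ and the bound $m!\le e\sqrt m(m/e)^m$ give
\[
\gamma_0^2\le E,\qquad (2j)!\,\gamma_j^2\le4\sqrt j\,\theta^{2j}E\quad(j\ge1).
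\]

Let $G_L$ be the Taylor polynomial of $G$ of degree $L$. We have $e^{-\lambda}\lambda^{2j}\le(2j)!$, $\sqrt E\le n$ and $\theta^L\le e^{-\ell^5}$. Hence, uniformly in $\lambda\ge0$,
\[
e^{-\lambda/2}|G(\lambda)-G_L(\lambda)|\le2n\sum_{j>L}j\theta^j=o(1).
\]
All $\lambda_i$ are at least $a$, so $\sum_ie^{-\lambda_i}G_L(\lambda_i)^2\le(1+o(1))s$. Since $\sigma_m\le\sqrt{1+s}$, we also have $L^3\|G_L\|^2\le CL^{9/2}\ell^{-30}s=o(s)$. These error terms depend on $n$ only. Lemma~\ref{lem:oracle} with $q=G_L/G(0)$ now gives
\[
\E(\hat S-S)^2\le\frac{(1+o(1))s^2}{\cosh^4\sqrt{aX}}\le17s^2e^{-4\sqrt{aX}} .
\]
In the regime of~\eqref{eq:four}, we have $k\le n^3$, $X=(1-o(1))\log k$ and $aX\to\infty$. \qed

\section{Proof of Proposition~\ref{prop:lower}}\label{app:lower}
Write $\cR=\cR(P)$. All distributions in this proof are supported within the support of $P$. Average any estimator over the permutations of that support and over the orderings of the sample. The result is a function of the fingerprint. By Jensen's inequality, its risk at the distributions considered is at most the original maximal risk over $\cN(P)$.

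Suppose that $P^+,P^-$ are random members of $\cN(P)$, each accompanied by a sample of size $n$ from it, on a common probability space. If the two fingerprints coincide on an event $\mathcal G$, then averaging the two risks gives
\begin{equation}\label{eq:couple}
\cR\ge\tfrac14\,\E\big[(S(P^+)-S(P^-))^2\mathbf 1_{\mathcal G}\big].
\end{equation}

\subsection{The bound on $S_0$}
Let $P^+=P$. To form $P^-$, delete the $\lfloor S_0/(2\ell)\rfloor$ lightest of the $S_0$ symbols of mass at most $n^{-3}$. Then rescale the rest of this group to restore its total mass. The factor is at most $(1-1/(2\ell))^{-1}\le1+1/\ell$, so $P^-\in\cN(P)$.

Couple the samples so that all draws outside the group agree. In each sample, some symbol of the group is repeated with probability at most $\binom n2\cdot2n^{-3}\le1/n$. If neither sample has such a repetition, the fingerprints coincide. By~\eqref{eq:couple}, $\cR\ge\frac18\lfloor S_0/(2\ell)\rfloor^2$, which proves the first claim.

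\subsection{Two priors from duality}
Assume now that $S\le2n^3$. Consider tuples $((F_t)_{t\text{ active}},\mathbf y)$, with $F_t$ a real continuous function on $I_t$ and $\mathbf y\in\mathbb R^{2L}$. Give them the norm $\sum_ts_t\|F_t\|_\infty+\sum_m\sigma_m|y_m|$. Then $\omega$ is the distance from $((\pi_0)_t,0)$ to the span of the vectors $((\pi_m)_t,\mathbf e_m)$, $1\le m\le2L$. The Hahn--Banach and Riesz theorems provide signed measures $\nu_t$ on $I_t$ with
\begin{equation}\label{eq:dual}
|\nu_t|(I_t)\le s_t,\qquad\sum_t\int\pi_0\,d\nu_t=\omega,\qquad\Big|\sum_t\int\pi_m\,d\nu_t\Big|\le\sigma_m\quad(1\le m\le2L).
\end{equation}
Set $\nu_t=0$ for the inactive rich bins, and let $\nu_t=\nu_t^+-\nu_t^-$ be the Jordan decomposition.

In each rich bin, delete the $d_t=\lfloor s_t/L\rfloor\ge L^3$ lightest symbols. The total deleted mass $Z_0$ is at most $1/L$. For each sign, draw independent Poisson point processes on the intervals $I_t$ of the rich bins, with intensities
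\[
\mu_t^\pm=\frac{s_t}{8L}\,\delta_{\beta_t}+L^{-5}\nu_t^\pm .
\]
Each $\mu_t^\pm$ has mass at most $d_t/4$. Say that \emph{overflow} occurs if some process has more than $d_t/2$ points. By Chebyshev's inequality, this has probability at most $\sum_t4/d_t\le4/L$. In case of overflow, set $P^\pm=P$.

Otherwise, assign the points of process $t$ to distinct deleted symbols of bin $t$. A point $\lambda$ gives its symbol the mass $\lambda/n$, and we call such symbols \emph{new}. The ratio of the new mass to the old one lies in $[1,(1+1/L)(1+\ell^{-2})]\subset[1,1+1/\ell]$. At most half of the deleted symbols in each bin are used, so the total new mass $Z$ is at most $Z_0$. Multiply the masses of all undeleted symbols by $(1-Z)/(1-Z_0)\in[1,1+1/\ell]$. This defines $P^\pm\in\cN(P)$.

\subsection{Closeness of the fingerprints}
Give each point $\lambda$ an independent $\Poi(\lambda)$ mark, and let $Y_m^\pm$ be the number of points with mark $m$. For each sign, the variables $Y_0^\pm,Y_1^\pm,\ldots$ are independent and Poisson, with means $\psi_m^\pm=\sum_t\int\pi_m\,d\mu_t^\pm$.

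We first compare these means with $\phi_m$, for $0\le m\le2L$. A symbol in a rich bin $t$ with $\lambda_i\le10L$ has $\pi_m(\lambda_i)\le e^{10}\pi_m(\beta_t)$. A symbol with $\lambda_i>10L$ has $\pi_m(\lambda_i)\le2^me^{-\lambda_i/2}\le e^{-3L}$, so such symbols contribute at most $1$ to $\phi_m$. The poor bins contribute at most $L^6$. The tiny symbols contribute at most $Sn^{-4}\le1$ if $m\ge1$, and at most $S_0$ if $m=0$. Therefore
\begin{equation}\label{eq:base}
\sigma_m^2\le CL\psi_m^++2L^6+S_0\mathbf 1_{\{m=0\}} .
\end{equation}

The Hellinger bound for products of Poisson laws gives
\[
d_{TV}^2\big((Y_m^+)_{m\ge1},(Y_m^-)_{m\ge1}\big)\le\sum_{m\ge1}\Big(\sqrt{\psi_m^+}-\sqrt{\psi_m^-}\Big)^2 .
\]
Each summand is at most $|\psi_m^+-\psi_m^-|$, and also at most $(\psi_m^+-\psi_m^-)^2/\psi_m^+$ when $\psi_m^+>0$. For $1\le m\le2L$,~\eqref{eq:dual} gives $|\psi_m^+-\psi_m^-|\le L^{-5}\sigma_m$. By~\eqref{eq:base}, the summand is then at most $CL^{-2}$ if $\psi_m^+<1$, and at most $CL^{-4}$ otherwise. The terms with $m>2L$ total at most
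\[
S\max_{\lambda\le2\Lambda}\Prob(\Poi(\lambda)>2L)\le2n^3e^{2\Lambda}4^{-L}.
\]
The total variation distance is thus $o(1)$, uniformly in $P$ and $\ell\ge\log n$.

\subsection{The coupling}
Fix a sign and condition on the points, assuming no overflow. The sample counts of the new symbols have a $\mathrm{Bin}(n,Z)$ total, while their marks have a $\Poi(nZ)$ total. Given the total, both vectors have the same multinomial law. By~\cite{BH}, $d_{TV}(\mathrm{Bin}(n,Z),\Poi(nZ))\le Z$. So the counts can be coupled to equal the marks with probability at least $1-1/L$. The remaining draws fall on the undeleted symbols with conditional probabilities $p_i/(1-Z_0)$. These depend on neither the points nor the sign.

Now join the two signs. Couple $(Y_m^+)_{m\ge1}$ and $(Y_m^-)_{m\ge1}$ maximally. Take $Y_0^+$ and $Y_0^-$ independent of these vectors and of each other. For each sign, generate the marked points and the counts of the new symbols from their conditional law given $(Y_m^\pm)_{m\ge0}$. Take the remaining draws for both signs from one common independent sequence. In case of overflow, simply sample from $P$.

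Let $\mathcal G$ be the event that there is no overflow, that the counts equal the marks for both signs, and that $Y_m^+=Y_m^-$ for all $m\ge1$. Then $\Prob(\mathcal G^c)\le10/L+o(1)\le1/20$. On $\mathcal G$ the fingerprints coincide, and $S(P^+)-S(P^-)$ equals $D=Y_0^+-Y_0^-$.

The variable $D$ has mean $\Delta=L^{-5}\omega$ and variance $V=\psi_0^++\psi_0^-$. If $V\ge1$, then
\[
\E D^4=\Delta^4+6\Delta^2V+4\Delta^2+3V^2+V\le5(\E D^2)^2 .
\]
By the Cauchy--Schwarz inequality, $\E[D^2\mathbf 1_{\mathcal G^c}]\le\frac12\E D^2$. So~\eqref{eq:couple} gives $\Delta^2+V\le8\cR$. If $V<1$, then $\Delta\le V<1$. In both cases $\Delta^2+V\le8\cR+2$. This proves the bound on $\omega$. Together with~\eqref{eq:base} for $m=0$ and the bound on $S_0$, it also gives $\sigma_0^2\le CL^6(1+\cR)$. \qed

\section{Proof of Proposition~\ref{prop:upper}}\label{app:upper}
\subsection{Approximate square roots of polynomials}
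We use the one-variable case of H\"ormander's estimate. Integrals are taken with respect to area.

\begin{theorem}[\cite{Hor}, Lemma 4.4.1]\label{thm:hor}
Let $\Phi$ be a real $C^2$ function on $\mathbb C$ with $\Phi_{z\bar z}>0$, and let $g$ be smooth and compactly supported. Then $\partial v/\partial\bar z=g$ has a solution with
\[
\int|v|^2e^{-\Phi}\le2\int|g|^2e^{-\Phi}/\Phi_{z\bar z}.
\]
\end{theorem}

The next lemma is derived by the cutoff argument of H\"ormander and Bombieri~\cite{Hor,Bom}.

\begin{lemma}\label{lem:sqrt}
Let $A$ be a real polynomial of degree at most $2L$ with $|A(z)|\ge1/2$ for $|z|\le r_0$, where $r_0>0$. Let $0<\epsilon,\theta\le1/2$. Then there is an admissible $q$ such that
\[
|q(z)|^2\le\frac C{\epsilon\theta^2}\Big(\frac{|z|}{r_0}\Big)^{2\epsilon}\max_{|\xi-z|\le\theta|z|}|A(\xi)|\qquad\text{for all }|z|\ge2r_0 .
\]
\end{lemma}
\begin{proof}
By scaling, assume $r_0=1$. Fix a smooth function $\chi$ that is supported in $|z|<1$ and equals $1$ on $|z|\le1/2$. For $0<\kappa\le1$, put
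\[
\Phi=\tfrac12\log(|A|^2+\kappa^2)+\epsilon\log(1+|z|^2),\qquad g=\frac1z\frac{\partial\chi}{\partial\bar z}.
\]
The first term of $\Phi$ is subharmonic, so $\Phi_{z\bar z}\ge\epsilon(1+|z|^2)^{-2}$. On the support of $g$ we have $e^{-\Phi}\le2$. Theorem~\ref{thm:hor} gives a solution $v$ with $\int|v|^2e^{-\Phi}\le C/\epsilon$. It is holomorphic for $|z|<1/2$ and for $|z|>1$. The function $q=\chi-zv$ is entire, and $q(0)=1$.

For $|z|\ge2$, apply the sub-mean value inequality to $|v|^2$ on the disc $|\xi-z|<\theta|z|$. On this disc $1+|\xi|^2\le3|z|^2$, so
\[
|q(z)|^2=|z|^2|v(z)|^2\le\frac C{\epsilon\theta^2}|z|^{2\epsilon}\Big(\kappa+\max_{|\xi-z|\le\theta|z|}|A(\xi)|\Big).
\]
In particular $q(z)=O(|z|^{L+\epsilon})$, so $q$ is a polynomial of degree at most $L$. These polynomials are bounded on $|z|=2$ uniformly in $\kappa$. Let $\kappa\to0$ along a convergent subsequence. Finally, replace $q(z)$ by $\frac12(q(z)+\overline{q(\bar z)})$. This preserves the bound because $A$ is real.
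\end{proof}

\subsection{The choice of $q$ and its norm}
Let $\mathbf u$ attain the minimum in~\eqref{eq:omega}, and put $u_0=1$. Write $f(z)=f_{\mathbf u}(z)=e^{-z}A(z)$, where $A(z)=\sum_{m=0}^{2L}u_mz^m/m!$. Since $\sum_{m\ge1}|u_m|\le\omega\le2n^3$,
\begin{equation}\label{eq:growth}
|A(z)|\le3n^3e^{|z|}\ \text{ for all }z,\qquad|A(z)-1|\le\tfrac12\ \text{ for }|z|\le n^{-4}.
\end{equation}
Let $\eta=\ell^{-4}$. Apply Lemma~\ref{lem:sqrt} to $A((1-\eta)z)$, with $r_0=n^{-4}/2$, $\epsilon=1/\ell$ and $\theta=1/L$. We obtain an admissible $q$ such that, with $K=C\ell L^2$,
\begin{equation}\label{eq:q}
|q(z)|^2\le K\max_{|\xi-(1-\eta)z|\le|z|/L}|A(\xi)|\qquad\text{for }n^{-4}\le|z|\le e^\ell .
\end{equation}
Every $\xi$ in this maximum satisfies $|\xi|\le(1-\eta/2)|z|$.

Let $b_j$ be the coefficients of $q$. Fix $1\le j\le L$ and put $r=W_{2j}/W_{2j-1}$. Since $\sum_mm\phi_m=n$, we have $1\le\sigma_m\le\sqrt{1+n}$ for $m\ge1$. Hence $n^{-4}\le r\le e^\ell$. Log-convexity gives $r^m/W_m\le r^{2j}/W_{2j}$ for all $m\ge0$. By Cauchy's estimate and~\eqref{eq:q},
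\[
b_j^2r^{2j}\le K\sum_{m=0}^{2L}\sigma_m|u_m|\frac{r^m}{W_m}\le K(\sigma_0+\omega)\frac{r^{2j}}{W_{2j}} .
\]
Adding the term $W_0b_0^2=\sigma_0$, we get
\begin{equation}\label{eq:norm}
\|q\|^2\le(L+1)K(\sigma_0+\omega).
\end{equation}

\subsection{The bias}
We split $\sum_ie^{-\lambda_i}q(\lambda_i)^2$ into four parts.

\emph{Tiny symbols.} By~\eqref{eq:growth},~\eqref{eq:q} and the maximum principle, $|q|^2\le2K$ on $|z|\le n^{-4}$. These symbols contribute at most $2KS_0$.

\emph{Poor bins.} For $\lambda\ge0$, the Cauchy--Schwarz inequality gives
\[
e^{-\lambda}q(\lambda)^2\le\Big(\sum_j(2j)!\,b_j^2\Big)\Big(\sum_j\pi_{2j}(\lambda)\Big)\le\|q\|^2 .
\]
These symbols contribute at most $L^6\|q\|^2$.

\emph{Inactive rich bins.} Here $\lambda_i>\Lambda/2$. By~\eqref{eq:growth} and~\eqref{eq:q}, each term is at most $3Kn^3e^{-\eta\lambda_i/2}\le3Kn^3e^{-7\ell}$. Their sum is at most $K$.

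\emph{Active bins.} Let symbol $i$ lie in an active bin $t$, and let $\xi$ be a point in the maximum~\eqref{eq:q} for $z=\lambda_i$. Then $\Re\xi\le\lambda_i$, so $e^{-\lambda_i}|A(\xi)|\le|f(\xi)|$. Also $|\xi-\beta_t|\le(\eta+2/L)\beta_t\le2\eta\beta_t$. We claim that
\begin{equation}\label{eq:three}
|f(\xi)|\le Cm_t,\qquad\text{where } m_t=\max_{I_t}|f|+n^{-3}.
\end{equation}
Put $z(\zeta)=\beta_t(1+\ell^{-2}\sin^2\zeta)$, which maps the real line onto $I_t$. On the strip $|\Im\zeta|\le1$ we have $|\sin\zeta|^2\le3$. There $\Re z\ge\beta_t/2$ and
\[
|z|-\Re z\le\frac{(\Im z)^2}{2\Re z}\le9\ell^{-4}\beta_t\le270\ell .
\]
By~\eqref{eq:growth}, $|f(z(\zeta))|\le e^{274\ell}$ on the strip. With $y=|\Im\zeta|$, the three-lines theorem and $m_t\ge e^{-3\ell}$ give
\[
|f(z(\zeta))|\le m_t^{1-y}e^{274\ell y}\le m_te^{277\ell y}.
\]
We can write $\xi=z(\zeta)$ with $|\sin\zeta|^2\le2\eta\ell^2=2\ell^{-2}$. Then $y\le\sinh y\le|\sin\zeta|\le2/\ell$, and~\eqref{eq:three} follows. The active bins therefore contribute at most $CK\sum_ts_tm_t\le CK(\omega+2)$.

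Adding the four parts and using~\eqref{eq:norm}, we obtain $B(q)\le C\ell L^9(\omega+\sigma_0+S_0)$. \qed

\section{Proof of Theorem~\ref{thm:linear}}\label{app:linear}
Here $\ell=\log n$, and implied constants may depend on $c$ and $\rho$. Put $u_0=1$, $u_m=1-g_m$ for $m\ge1$, and $f=\sum_{m\ge0}u_m\pi_m$. Then $S-T=\sum_iu_{N_i}$.

The uniform distribution on $j\le n$ symbols belongs to $D_k$ for $k=\max(j,n/\rho^2)$. With $\lambda=n/j$ and $N\sim\Poi(\lambda)$, its mean squared error is $j^2f(\lambda)^2+j\operatorname{Var}(u_N)$. The hypothesis implies that, at all these grid points $\lambda$,
\begin{equation}\label{eq:grid}
|f(\lambda)|\le2\lambda\exp\Big(-\frac c2\sqrt\ell\,\min(\sqrt\lambda,\rho)\Big),\qquad\E u_N^2\le2n\lambda .
\end{equation}
In particular, $f$ is analytic for $|z|<n$. The grid has spacing $O(\ell^4/n)$ in $[1,3\ell^2]$. For $|z|\le2\ell^2$, choose a grid point $\lambda\in[|z|,|z|+1]$. Then
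\begin{equation}\label{eq:lingrowth}
|f(z)|\le e^{\lambda-\Re z}\,\E|u_N|\le7\ell\sqrt n\,e^{|z|-\Re z}.
\end{equation}
By Cauchy's estimate, $f'=O(\ell\sqrt n)$ on $[1,\ell^2]$. So the first bound in~\eqref{eq:grid} extends to all of $[1,\ell^2]$, at the cost of a constant factor.

Write $w=x+\mathrm iy$. Let $\Omega$ be the rectangle $|x|<\ell$, $|y|<\sqrt\ell/2$, with the two real slits $|x|\ge1$ removed. On $\Omega$, let $\zeta(w)=\sqrt{w^2-1}$ be the branch with positive imaginary part. It satisfies
\[
2(\Im\zeta)^2=|w^2-1|-\Re(w^2-1)\ge|w^2|-\Re w^2=2y^2 .
\]
Let $U(w)$ be the value at $\zeta(w)$ of the upper half-plane Poisson integral of $t\mapsto\min(\sqrt{1+t^2},\rho)$. Then $U$ is harmonic, $U\le\rho$, and $U$ has boundary values $\min(|x|,\rho)$ on the slits. Moreover,
\[
U(0)=\frac1\pi\int_{\mathbb R}\frac{\min(\sqrt{1+t^2},\rho)}{1+t^2}\,dt=\frac4{c(\rho)} .
\]

We claim that on the boundary of $\Omega$,
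\[
\log|f(w^2)|\le(2\sqrt\ell+c\rho)\,\Im\zeta(w)-\frac c2\sqrt\ell\,U(w)+\frac2\ell\Big(x^2-y^2+\frac\ell4\Big)+O(\log\ell).
\]
The third term on the right is nonnegative on the rectangle. On the slits, the claim is the extended form of~\eqref{eq:grid}. On the four sides,~\eqref{eq:lingrowth} bounds the left side by $\ell+O(\log\ell)$. The first two terms on the right total at least $\ell$ on the horizontal sides. On the vertical sides, the third term is at least $2\ell$ and the second is $O(\sqrt\ell)$. This proves the claim.

The left side is subharmonic and the three explicit terms are harmonic, so the inequality also holds at $w=0$. Since $f(0)=1$ and $\zeta(0)=\mathrm i$,
\[
0\le2\sqrt\ell-\frac{2c}{c(\rho)}\sqrt\ell+O(\log\ell).
\]
Letting $n\to\infty$ gives $c\le c(\rho)$. \qed

\end{document}
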